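# Efficient Uncertainty Quantification for Neural Networks of Any Diverging Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** A confidence interval for a neural network prediction must account for randomness in both the data and the training procedure. Huang, Lam and Zhang built asymptotically exact intervals from four trained networks, assuming that each network equals its infinite-width linearization. At width $N$ this idealization incurs an error of order $N^{-1/2}$, which is negligible only if $N$ far exceeds the sample size $n$. We show that it need not be negligible. For ReLU networks of any fixed depth trained by regularized gradient descent, the error is asymptotically Gaussian, centered, and independent of the sampling error. As a result, batching with independent initializations has asymptotically exact coverage whenever $N\to\infty$, *however slowly relative to $n$*. This requires nondegenerate variances and a mild condition on the inputs, such as a bounded density. Two trainings suffice, and smooth convex losses such as the logistic loss are allowed. A recentered cheap bootstrap is also exact at any diverging width, whereas reusing one initialization is exact only when $N/n\to\infty$.

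## 1 Introduction

The prediction of a trained network is random because the data are a sample and because training starts from random weights. Uncertainty quantification has to capture both effects from few training runs. Huang, Lam and Zhang [13] did so with the procedural-noise-correcting (PNC) predictor, the difference of two networks trained from one initialization. Combined with batching [19] or the cheap bootstrap [16], it gives asymptotically exact intervals from four trainings [13, Theorems 3.5–3.7]. The guarantee concerns an exactly linearized, infinitely wide network, trained on the squared loss by gradient flow for infinite time. It also requires the neural tangent kernel (NTK) [14] to have more than $d/2$ continuous derivatives in input dimension $d$, which excludes ReLU. Those authors name the finite-width error as a limitation and leave general losses open.

Our goal is a coverage guarantee for the same target that applies to the finite network actually trained. We treat deep ReLU networks, $O(\log N)$ or more steps of gradient descent, and smooth convex losses. For inputs with a bounded density we impose *no relation between the width and the sample size*. A proof that discards the finite-width error cannot reach this regime, since in general it needs $N/n\to\infty$. That condition fails even for the scaling $N=32n$ in the experiments of [13]. We instead prove a joint central limit theorem in $n$ and $N$, and let the variation between runs measure both errors at once.

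Three lines of work are closest to ours. The first bounds the distance between a network and its linearization. For smooth activations and a fixed dataset, bounds of order $N^{-1/2}$ up to logarithms are given in [17], and with regularization and general losses in [5, 18]. For deep ReLU networks, Zhou et al. [25] obtain bounds of order $N^{-1/6}$ that do not depend on $n$. Making such a bound negligible for inference would take $N\gg n^3$.

The second line studies finite-width fluctuations. Geiger et al. [9] trace prediction variance to fluctuations of the NTK. Hanin and Nica [12] compute moments of the NTK diagonal, and Bordelon and Pehlevan [4] give a field-theoretic description. Central limit theorems are available for smooth two-layer mean-field networks [8] and for tensor programs [22], the latter covering kernels and predictions on a fixed dataset with activations such as tanh.

The third line concerns inference itself. Results for kernel estimators [11, 20, 6] take the kernel as given, and the last two allow vanishing regularization, which we do not. Resampling in the presence of procedural noise is studied in [10, 16] under high-level conditions on that noise. Our interval formulas come from this literature. To our knowledge, their validity for finite networks at an arbitrary width-to-sample ratio is new.

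## 2 Statistical Framework of Uncertainty at Finite Width

The data $z_i=(x_i,y_i)$, $i\le n$, are i.i.d. copies of $Z=(X,Y)\sim\pi$. The input $X\in\mathbb R^d$ is bounded and scaled so that $\|X\|\le1$. We fix a test point $x_0$ in the unit ball. The network is that of [13], with ReLU activation and $L\ge1$ hidden layers of width $N$:
$$g^0(x)=x,\qquad u^l(x)=W^lg^{l-1}(x),\qquad g^l(x)=\omega\,(u^l(x))_+,\qquad f_\theta(x)=u^{L+1}(x)\in\mathbb R,$$
where $\omega=\sqrt{2/N}$ and $\theta=(W^1,\dots,W^{L+1})$. The initialization $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries and is independent of the data.

Let $J_\theta(x)$ be the backpropagation gradient, with the ReLU derivative set to $0$ at $0$. The empirical NTK is $K_N(x,x')=\langle J_{\theta_0}(x),J_{\theta_0}(x')\rangle$. Its infinite-width limit is $K$, with reproducing kernel Hilbert space $\mathcal H$. All layers are trained for $T$ steps by
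$$\theta_{t+1}=\theta_t-\eta\Big[\frac1n\sum_{i=1}^n\mathcal L'\big(f_{\theta_t}(x_i)-\xi f_{\theta_0}(x_i),y_i\big)J_{\theta_t}(x_i)+2\lambda_n(\theta_t-\theta_0)\Big].\tag{1}$$
Derivatives of the loss $\mathcal L$ are in its first argument. Ordinary training has $\xi=0$, and $\xi=1$ subtracts the initial output.

**Assumption 2.1.** The dimension $d$ and depth $L$ are fixed, $N=N_n\to\infty$, and:

1. $\mathcal L(\cdot,y)$ is twice continuously differentiable, $0\le\mathcal L''\le M$, and $\mathbb E\,\mathcal L'(0,Y)^2<\infty$;
2. $\lambda_n=\lambda_0+o(n^{-1/2})$ with $\lambda_0>0$;
3. $0<\eta\le1/(2\lambda_n+(L+2)M)$ and $T\ge3\log N/(\eta\lambda_n)$.

This covers the logistic loss, and the squared loss when $\mathbb EY^2<\infty$. Condition 2 is the same as in [13].

**Assumption 2.2.** For some $C,\varepsilon_0>0$, at least one of the following holds:

- (a) $\mathbb P\big(\operatorname{dist}(X,\mathbb Rv)\le t\|X\|\big)\le Ct^{\varepsilon_0}$ for all unit vectors $v$ and all $t>0$;
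- (b) $N\ge n^{1+\varepsilon_0}$.

Case (a) does not restrict the width. It holds with $\varepsilon_0=d-1$ if $d\ge2$ and $X$ has a bounded density. Case (b) does not restrict the inputs.

**Target.** We seek an interval for $h^*(x_0)$, where $h^*=h^*_{\lambda_0}$ and
$$h^*_\lambda=\arg\min_{h\in\mathcal H}\ \mathbb E[\mathcal L(h(X),Y)-\mathcal L(0,Y)]+\lambda\|h\|_{\mathcal H}^2.$$
Since $\mathbb Ef_{\theta_0}\equiv0$, this is the target of [13] when the loss is squared.

**Data variability.** For $z=(x,y)$ define
$$c^*(z)=-\frac{\mathcal L'(h^*(x),y)}{2\lambda_0},\qquad w(z)=\frac{\mathcal L''(h^*(x),y)}{2\lambda_0},\qquad\varphi=(I+\mathcal C)^{-1}K(\cdot,x_0),$$
where $\mathcal Ch=\mathbb E[w(Z)h(X)K(\cdot,X)]$ is a positive operator on $\mathcal H$. The usual influence function [11] and its variance are
$$\mathrm{IF}(z)=c^*(z)\varphi(x)-\mathbb E[c^*(Z)\varphi(X)],\qquad\sigma^2=\mathbb E\,\mathrm{IF}(Z)^2.$$

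**Procedural variability.** Define the finite signed measures
$$\mu=\mathbb E[c^*(Z)\delta_X],\qquad\nu=\delta_{x_0}-\mathbb E[w(Z)\varphi(X)\delta_X].$$
Write $K\mu=\int K(\cdot,x)\,d\mu(x)$. The first-order condition for $h^*$ gives $K\mu=h^*$, and the definition of $\varphi$ gives $K\nu=\varphi$. The initialization will act on the prediction through
$$\Psi_N=\iint(K_N-K)\,d\nu\,d\mu,\qquad\tau^2=\lim_{N\to\infty}N\,\mathbb E\Psi_N^2.$$
Appendix B shows that this limit exists.

## 3 Quantifying Epistemic Uncertainty at Finite Width

We first replace the linearized network assumption by a bound. Let $\hat\Delta$ minimize the strongly convex function
$$G(\Delta)=\frac1n\sum_i\mathcal L\big((1-\xi)f_{\theta_0}(x_i)+\langle J_{\theta_0}(x_i),\Delta\rangle,\,y_i\big)+\lambda_n\|\Delta\|^2.$$

**Proposition 3.1 (Linearization error).** Suppose that Assumption 2.1 holds and $\lambda_n\in[\lambda_0/2,2\lambda_0]$. Fix data with $n^{-1}\sum_i\mathcal L'(0,y_i)^2\le M'$. Fix $\kappa\in[0,1/24]$ such that, for every unit vector $v$,
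$$\frac1n\#\{i:\operatorname{dist}(x_i,\mathbb Rv)\le N^{-1/8}\|x_i\|\}\le N^{-4\kappa}.\tag{2}$$
Then, with probability at least $1-C/N$,
$$\big|f_{\theta_T}(x_0)-f_{\theta_0}(x_0)-\langle J_{\theta_0}(x_0),\hat\Delta\rangle\big|\le N^{-(1+\kappa)/2}\log^CN.$$
The constant $C$ depends only on $d,L,M,M',\lambda_0$. Condition (2) always holds for $\kappa=0$.

### 3.1 Challenges from Switching ReLU Gates

Inference at arbitrary width needs $\kappa>0$. Informally, training moves each preactivation by about $N^{-1/2}$. At a given input, about $\sqrt N$ gates therefore switch, and each changes the output by about $1/N$. Their total could be as large as $\Psi_N$. A systematic error of that size would be shared by all runs, so the variation between runs would not reveal it.

Appendix C excludes this in two steps. Inputs with different directions switch nearly disjoint sets of gates, and the contributions of the gates switched at one input cancel.

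### 3.2 PNC Predictor and Residual Procedural Variability

Let $\hat h$ denote either of the following predictors.

**PNC predictor [13].** For the squared loss, run (1) twice with $\xi=0$ from the same $\theta_0$, once with labels $y_i$ and once with labels $0$. Output the difference of the two networks.

**Centered predictor.** For any loss in Assumption 2.1, run (1) once with $\xi=1$ and output $f_{\theta_T}-f_{\theta_0}$. Removing the initial output is a known device [7, 24].

**Theorem 3.2 (Joint asymptotics in sample size and width).** Suppose that Assumptions 2.1 and 2.2 hold. Then
$$\hat h(x_0)-h^*(x_0)=\frac1n\sum_{i=1}^n\mathrm{IF}(z_i)+\Psi_N+o_P(n^{-1/2}+N^{-1/2}).\tag{3}$$
The expansion also holds when $z_1,\dots,z_n$ is a bootstrap resample. The two leading terms are independent, $\sqrt N\,\Psi_N\Rightarrow\mathcal N(0,\tau^2)$, and
$$\tau\ge\frac{\lambda_0}{2\sqrt d}\,\Big|\partial_\lambda h^*_\lambda(x_0)\big|_{\lambda=\lambda_0}\Big|.\tag{4}$$

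Thus PNC leaves a procedural error of size $\tau/\sqrt N$, and $\tau$ is typically positive. For the squared loss, $h^*_\lambda(x_0)$ is a matrix element of a resolvent, so it is analytic in $\lambda>0$ and tends to $0$ as $\lambda\to\infty$. Unless it vanishes for all $\lambda$, (4) gives $\tau>0$ for every $\lambda_0$ outside a discrete subset of $(0,\infty)$.

### 3.3 Constructing Confidence Intervals at Any Diverging Width

Studentization needs a nondegenerate limit. Let $q_k$ be the $(1-\alpha/2)$-quantile of the $t_k$ distribution.

**Assumption 3.3.** We have $\sigma>0$, and either $\tau>0$ or $n=O(N)$.

> **Algorithm 1: Batching with independent initializations**
>
> **Input:** The data and a fixed number of batches $m\ge2$.
>
> **Procedure:** Form $m$ disjoint batches of size $\lfloor n/m\rfloor$. On batch $j$, compute $\hat h^j(x_0)$ from a fresh initialization.
>
> **Output:** The sample mean $\psi_B$ and sample variance $S_B^2$ (divisor $m-1$) of these values.

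**Theorem 3.4 (Exact coverage of batching at any diverging width).** Suppose that Assumptions 2.1, 2.2 and 3.3 hold. Then
$$\mathbb P\Big(h^*(x_0)\in\Big[\psi_B-\frac{q_{m-1}S_B}{\sqrt m},\ \psi_B+\frac{q_{m-1}S_B}{\sqrt m}\Big]\Big)\to1-\alpha.$$
The length of this interval, divided by $\sqrt{\sigma^2/n+\tau^2/(mN)}$, converges weakly to $2q_{m-1}\sqrt{\chi^2_{m-1}/(m-1)}$.

With the PNC predictor, this validates Algorithm 2 of [13] for finite ReLU networks. With the centered predictor and $m=2$, it uses two trainings. Under Assumption 2.2(a) and $\tau>0$, the width may grow as slowly as we like. A narrower network gives a longer interval with the same limiting coverage.

For the cheap bootstrap, compute $\hat h(x_0)$ on the data and $\hat h^{*1}(x_0),\dots,\hat h^{*R}(x_0)$ on $R$ resamples, each from a fresh initialization. Let $S_M^2$ be the sample variance of the resample values about *their own mean*, with divisor $R-1$. Lam [16] proposed this centering for nested sampling.

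**Theorem 3.5 (Exact coverage of the recentered cheap bootstrap).** Under the same assumptions and for fixed $R\ge2$, the interval $\hat h(x_0)\pm q_{R-1}S_M$ covers $h^*(x_0)$ with probability tending to $1-\alpha$.

The cheap bootstrap interval of [13] is instead $\hat h(x_0)\pm q_RS_C$, where $S_C^2=R^{-1}\sum_j(\hat h^{*j}(x_0)-\hat h(x_0))^2$. At infinite width, exactness depends neither on this choice of centering nor on redrawing the initialization. At finite width both matter.

**Proposition 3.6 (Procedures that need $N/n\to\infty$).** Under the same assumptions, suppose that $n\tau^2/(N\sigma^2)\to\rho\in[0,\infty]$.

1. If all runs share one initialization, the batching interval and $\hat h(x_0)\pm q_RS_C$ have limiting coverage $\mathbb P(|t_k|\le q_k/\sqrt{1+\rho})$, with $k=m-1$ and $k=R$ respectively. This equals $1-\alpha$ if and only if $\rho=0$.
2. With fresh initializations, $\hat h(x_0)\pm q_RS_C$ is asymptotically exact when $\rho=0$. If $\rho>0$, $R=1$ and $\alpha\le1/2$, its limiting coverage exceeds $1-\alpha$.

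## 4 Concluding Remarks

To leading order, the finite-width error of a trained ReLU network is centered Gaussian noise, and two independent runs on disjoint data account for it. As in [13], the intervals are pointwise and cover the regularized target $h^*$, which differs from the Bayes predictor. Our results are theoretical, and we have not assessed finite-sample coverage. Vanishing regularization, growing depth, and discrete inputs with $N=O(n)$ are not covered.

## References

1. Z. Allen-Zhu, Y. Li, Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.
2. S. Arora et al. On exact computation with an infinitely wide neural net. *NeurIPS*, 2019.
3. P. Bickel, D. Freedman. Some asymptotic theory for the bootstrap. *Ann. Statist.* 9, 1981.
4. B. Bordelon, C. Pehlevan. Dynamics of finite width kernel and prediction fluctuations in mean field neural networks. arXiv:2304.03408.
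5. S. Calvo-Ordoñez et al. A Gaussian process view on observation noise and initialization in wide neural networks. arXiv:2502.01556.
6. Y. Cheng, Z. Chen, Q. Lin. Optimal confidence band for kernel gradient flow estimator. arXiv:2605.05768.
7. L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
8. A. Descours et al. Quantifying uncertainty in wide two-layer neural networks: on the law of the limiting fluctuation process. arXiv:2606.05982.
9. M. Geiger et al. Scaling description of generalization with number of parameters in deep learning. *J. Stat. Mech.*, 2020.
10. P. Glynn, H. Lam. Constructing simulation output intervals under input uncertainty via data sectioning. *Winter Simulation Conference*, 2018.
11. R. Hable. Asymptotic normality of support vector machine variants and other regularized kernel methods. *J. Multivariate Anal.* 106, 2012.
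12. B. Hanin, M. Nica. Finite depth and width corrections to the neural tangent kernel. arXiv:1909.05989.
13. Z. Huang, H. Lam, H. Zhang. Efficient uncertainty quantification and reduction for over-parameterized neural networks. *NeurIPS*, 2023. arXiv:2306.05674.
14. A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.
15. S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
16. H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090.
17. J. Lee et al. Wide neural networks of any depth evolve as linear models under gradient descent. *NeurIPS*, 2019.
18. J. Plenk et al. The neural tangent kernel for classification. arXiv:2605.17606.
19. B. Schmeiser. Batch size effects in the analysis of simulation output. *Oper. Res.* 30, 1982.
20. R. Singh, S. Vijaykumar. Kernel ridge regression inference. arXiv:2302.06578.
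21. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
22. G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu. On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
23. G. Yang. Tensor programs II: neural tangent kernel for any architecture. arXiv:2006.14548.
24. Y. Zhang, Z.-Q. J. Xu, T. Luo, Z. Ma. A type of generalization error induced by initialization in deep neural networks. *MSML*, 2020.
25. J. Zhou, P. Wang, Y. Lei, Y. Ying, D.-X. Zhou. Optimal rates for generalization of gradient descent methods with deep neural networks. arXiv:2606.06764.

# Appendices

Appendix A expands a kernel estimator jointly in the data and the kernel. Appendix B gives the limit law of $\Psi_N$. Appendix C proves Proposition 3.1, and Appendix D proves the remaining results.

Norms of parameters are Euclidean, and norms of linear maps are operator norms unless marked otherwise. On $\mathbb R^n$ we use $\langle v,v'\rangle_n=n^{-1}\sum_iv_iv_i'$ and its norm $\|\cdot\|_n$, identifying a function with its values on the sample.

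## A Statistical Inference for Regression with a Random Kernel

For $v\in\mathbb R^n$ write $K_Nv=n^{-1}\sum_iv_iK_N(\cdot,x_i)$.

**Proposition A.1.** Suppose that conditions 1 and 2 of Assumption 2.1 hold. Let $K$ be any bounded continuous kernel. Let $K_N$ be a random positive semidefinite kernel, independent of the data, with $N\to\infty$ and $\sup_{x,x'}\mathbb E(K_N-K)^2(x,x')\le C/N$. Let $z_1,\dots,z_n$ be the sample or a bootstrap resample. If $\tilde h=K_N\hat c$ with $\hat c_i=-\mathcal L'(\tilde h(x_i),y_i)/(2\lambda_n)$, then $\tilde h(x_0)$ satisfies (3).

The case $K_N=K$ is the idealized model of [13]. Kernel smoothness is therefore unnecessary in that model too.

*Proof.* Put $\epsilon_n=n^{-1/2}+N^{-1/2}$. Define $\mu_n,\nu_n$ like $\mu,\nu$, keeping $c^*,w,\varphi$ but averaging over the $z_i$. Note that $c^*\in L^2(\pi)$ and that $w\varphi$ is bounded. We have
$$\|K\mu_n-h^*\|_{\mathcal H}+\|K\nu_n-\varphi\|_{\mathcal H}=O_P(n^{-1/2}),\tag{5}$$
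$$\iint(K_N-K)\,d\nu_n\,d\mu_n=\Psi_N+O_P((nN)^{-1/2}).\tag{6}$$
To see this, expand the second moments of the differences. Under both sampling schemes each $z_i$ has law $\pi$, and terms whose indices refer to distinct original observations have mean zero. The other terms form an expected fraction $O(1/n)$. Each has expectation $O(1)$ in (5) and $O(1/N)$ in (6).

Given the data, Minkowski's inequality shows that $\|(K_N-K)\mu_n\|_n$ and $\|(K_N-K)\nu_n\|_n$ are $O_P(N^{-1/2})$. Hence, with $\varepsilon=K_N\mu_n-h^*$,
$$\|\varepsilon\|_n+\|K_N\nu_n-\varphi\|_n=O_P(\epsilon_n).$$

Let $v=\hat c-c^*$ and $\bar w_i=(2\lambda_n)^{-1}\int_0^1\mathcal L''(h^*(x_i)+t(\tilde h-h^*)(x_i),y_i)\,dt$. Then
$$\tilde h-h^*=\varepsilon+K_Nv,\qquad v=-\bar w\,(\tilde h-h^*)+(\lambda_0/\lambda_n-1)c^*.\tag{7}$$
For positive semidefinite $\Lambda$ and $A$,
$$(I+\Lambda A)^{-1}=I-\Lambda A^{1/2}(I+A^{1/2}\Lambda A^{1/2})^{-1}A^{1/2}$$
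has norm at most $1+\|\Lambda\|\|A\|$. Apply this to $\Lambda=\operatorname{diag}(\bar w)$ and $A=(K_N(x_i,x_j)/n)_{ij}$, whose trace is $O_P(1)$. Solving (7) shows that $\|v\|_n$ and $\|\tilde h-h^*\|_n$ are $O_P(\epsilon_n)$.

It follows that $\|\bar w-w\|_n=o_P(1)$. Indeed, for fixed $\delta>0$, only an $o_P(1)$ fraction of indices have $|\tilde h-h^*|(x_i)>\delta$. The mean square oscillation of $\mathcal L''(\cdot,Y)$ within distance $\delta$ of $h^*(X)$ tends to $0$ with $\delta$, by dominated convergence.

Integrating the first identity of (7) against $\nu_n$ gives
$$(\tilde h-h^*)(x_0)-\langle w\varphi,\tilde h-h^*\rangle_n=\int\varepsilon\,d\nu_n+\langle K_N\nu_n,v\rangle_n.$$
The last term is $\langle\varphi,v\rangle_n+O_P(\epsilon_n^2)$. By (7) it equals $-\langle w\varphi,\tilde h-h^*\rangle_n+o_P(\epsilon_n)$. So $(\tilde h-h^*)(x_0)=\int\varepsilon\,d\nu_n+o_P(\epsilon_n)$. Finally, (5) and (6) give
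$$\int\varepsilon\,d\nu_n=\langle K\nu_n,K\mu_n-h^*\rangle_{\mathcal H}+\iint(K_N-K)\,d\nu_n\,d\mu_n=\int\varphi\,d(\mu_n-\mu)+\Psi_N+o_P(\epsilon_n),$$
and $\int\varphi\,d(\mu_n-\mu)=n^{-1}\sum_i\mathrm{IF}(z_i)$. ∎

## B Fluctuations of the Neural Tangent Kernel

Both kernels are positively homogeneous in each input. We therefore work on the unit sphere and absorb input norms into the measures. Write
$$a=(W^{L+1})^\top,\qquad D^l=\operatorname{diag}1\{u^l>0\},\qquad b^{L+1}=1,\qquad b^l=\omega D^l(W^{l+1})^\top b^{l+1}.$$
The $l$-th block of $J_{\theta_0}(x)$ is $b^l(x)g^{l-1}(x)^\top$, so
$$K_N(x,x')=\sum_{l=1}^{L+1}\langle g^{l-1}(x),g^{l-1}(x')\rangle\,\langle b^l(x),b^l(x')\rangle.\tag{8}$$
Define $\psi:[0,\pi]\to[0,\pi/2]$ by $\cos\psi(\vartheta)=(\sin\vartheta+(\pi-\vartheta)\cos\vartheta)/\pi$. With $\vartheta_0=\angle(x,x')$ and $\vartheta_l=\psi(\vartheta_{l-1})$, the ReLU NTK is
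$$K(x,x')=\sum_{l=1}^{L+1}\cos\vartheta_{l-1}\prod_{k=l}^L(1-\vartheta_{k-1}/\pi).$$

**Proposition B.1.**

1. For every finite $p$, the variables $\|g^l(x)\|^2-1$, $\angle(g^l(x),g^l(x'))-\vartheta_l$ and $(K_N-K)(x,x')$ are $O(N^{-1/2})$ in $L^p$, uniformly in $x,x'$.
2. For any finite signed measures $\mu,\nu$, the limit $\tau^2$ exists, $\sqrt N\Psi_N\Rightarrow\mathcal N(0,\tau^2)$, and $\tau\ge|\iint K\,d\nu\,d\mu|/(2\sqrt d)$.

*Proof.* **Step 1: the forward pass.** A vector $g^l(x)$ vanishes with probability at most $L2^{-N}$, and we define angles arbitrarily in that case. Each layer multiplies the squared norm by an average of $N$ copies of $2Z_+^2$, where $Z,Z'$ denote independent standard Gaussians in this proof. This gives the claim on norms.

Since $\psi$ is increasing and $\psi(\vartheta)/\vartheta\to1$ at $0$, we have $\sin\psi(\vartheta)\ge c\vartheta$. Hence $\psi'=(1-\vartheta/\pi)\sin\vartheta/\sin\psi$ is bounded.

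An angle equal to $0$ stays $0$. Given an angle $\vartheta>0$ at one layer, the next two vectors consist, up to positive factors, of $N$ copies of
$$(P,Q)=\sqrt2\,\big(Z_+,\ (Z\cos\vartheta+Z'\sin\vartheta)_+\big).$$
Let $Q'=(Q-P\cos\psi)/\sin\psi$, where $\psi=\psi(\vartheta)$. The pair $(P,Q')$ is orthonormal in $L^2$. Its moments are bounded uniformly in $\vartheta$, because $\|Q-P\|_{L^p}\le C_p\vartheta$. Its empirical Gram matrix $H$ is therefore $I+O(N^{-1/2})$ in $L^p$. The new angle is the angle between $H^{1/2}(1,0)^\top$ and $H^{1/2}(\cos\psi,\sin\psi)^\top$, which is within $C\|H-I\|$ of $\psi$. Induction gives the claim on angles.

**Step 2: decoupling the backward pass.** We use Gaussian conditioning, as in [2, 23]. Fix $k$ distinct inputs. For $2\le l\le L$, let $\Pi_l$ project onto the span of their vectors $g^{l-1}$. Set
$$\tilde W^l=W^l(I-\Pi_l)+\check W^l\Pi_l$$
with fresh standard Gaussian matrices $\check W^l$, and set $\tilde W^{L+1}=a^\top$. Given the earlier layers, $\tilde W^l$ is standard Gaussian and independent of $W^l\Pi_l$. By induction, the $\tilde W^l$ are independent of each other and of the hidden forward pass at these inputs.

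Define $\tilde b^l$ using $\tilde W$ and the original gates $D^l$, and let $B^l$ be the Gram matrix of the $\tilde b^l$. Both $b^l$ and $\tilde b^l$ are obtained by applying to $a$ a matrix that is independent of $a$ and has norm $O(N^{-1/2})$ in every $L^p$. The two matrices differ by rank at most $kL$. Thus $\langle b^l(x),b^l(x')\rangle-B^l(x,x')$ is a quadratic form in $a$ of bounded rank and norm $O(1/N)$, so it is $O(1/N)$ in $L^p$. We may use $B^l$ in (8).

**Step 3: finitely many inputs.** Let $\Sigma^l$ be the Gram matrix of the $g^l$, and let $\dot\Sigma^l(x,x')=\frac2N\operatorname{tr}D^l(x)D^l(x')$. Reveal the forward layers $1,\dots,L$, and then $\tilde W^{L+1},\dots,\tilde W^2$.

At forward step $l$, the pair $(\Sigma^l,\dot\Sigma^l)$ is an average of $N$ conditionally i.i.d. terms. If the preceding vectors $g,g'$ have angle $\vartheta$, the conditional means are $\|g\|\|g'\|\cos\psi(\vartheta)$ and $1-\vartheta/\pi$. At a backward step,
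$$B^l(x,x')=\frac2N\sum_jD^l_{jj}(x)D^l_{jj}(x')Z_j(x)Z_j(x'),$$
where the $Z_j$ are conditionally i.i.d. $\mathcal N(0,B^{l+1})$. The conditional mean is $\dot\Sigma^l(x,x')B^{l+1}(x,x')$. Step 1 and the $L^p$ bound for independent sums now prove part 1.

At each of these $2L$ steps, the summands have $O_P(1)$ conditional third moments. Their average conditional covariance converges in probability to a constant. For forward steps this follows from continuity in $\Sigma^{l-1}$. For backward steps it follows from convergence of $B^{l+1}$ and the law of large numbers for products of gates.

By Lyapunov's theorem, the conditional characteristic function of each centered average, scaled by $\sqrt N$, converges in probability to a fixed Gaussian one. Successive conditioning shows that the $2L$ scaled averages converge jointly to independent centered Gaussians. The first conditional mean is deterministic. The others are differentiable at the limit of their arguments, since distinct inputs have $\vartheta_l\in(0,\pi/2]$ for $l\ge1$. The delta method gives a centered Gaussian limit for $\sqrt N(K_N-K)$ at the $k$ inputs. Second moments converge by part 1.

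**Step 4: the variance bound for finitely supported measures.** Let $\mathcal I=\iint K\,d\nu\,d\mu$, and let $\mathcal I_1$ be the contribution of the term $l=1$. In the decoupled version of (8), this term integrates to $\frac2N\sum_j\langle p_j,q_j\rangle$, where
$$p_j=\int xD^1_{jj}(x)Z_j(x)\,d\nu(x),\qquad q_j=\int xD^1_{jj}(x)Z_j(x)\,d\mu(x).$$
It is the only term affected by the last step. Each $\langle p_j,q_j\rangle$ is conditionally a Gaussian quadratic form of rank at most $2d$, so its variance is at least its squared mean divided by $d$. Cauchy–Schwarz over $j$ gives $\tau^2\ge\mathcal I_1^2/d$.

Next let $\chi=\|W^1\|_F^2/(Nd)$. It has variance $2/(Nd)$ and is independent of $W^1/\|W^1\|_F$ and the other layers. By homogeneity, $\iint K_N\,d\nu\,d\mu=Y_1+\chi Y_2$, where $(Y_1,Y_2)$ is independent of $\chi$ and $Y_2\to\mathcal I-\mathcal I_1$ in probability. Fatou's lemma gives $\tau^2\ge2(\mathcal I-\mathcal I_1)^2/d$. The two bounds imply $|\mathcal I|\le2\sqrt d\,\tau$.

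**Step 5: general measures.** For a finite signed measure $\mathfrak m$ on pairs, Step 3 and dominated convergence show that
$$\Gamma(\mathfrak m)=\lim_NN\,\mathbb E\Big(\int(K_N-K)\,d\mathfrak m\Big)^2$$
exists and is the quadratic form of a bounded covariance kernel. Sample $k$ points from each of the normalized measures $|\mu|$ and $|\nu|$, and form unbiased signed approximations $\mu^{(k)},\nu^{(k)}$. For $\mathfrak m_k=\nu^{(k)}\otimes\mu^{(k)}-\nu\otimes\mu$, the expectation of $\Gamma(\mathfrak m_k)+(\int K\,d\mathfrak m_k)^2$ is $O(1/k)$, as in (6).

Fix realizations along which this quantity tends to $0$. Then $\sqrt N\Psi_N$ is approximated in $L^2$, as $N\to\infty$ and then $k\to\infty$, by the finitely supported case. The Gaussian limit and the variance bound both carry over. ∎

## C Training Dynamics of Finite ReLU Networks

Counting switched gates and bounding Gaussian matrices on sparse vectors are techniques from [1]. The additional step here is a cancellation, which we obtain by a leave-out construction in Lemma C.3.

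### C.1 Conventions and Bounds at Initialization

By homogeneity, we may replace each $x_i$ by a unit vector in its direction (any unit vector if $x_i=0$) and its loss by $\ell_i(t)=\mathcal L(\|x_i\|t,y_i)$. This leaves the iterates unchanged. All inputs below are deterministic unit vectors, $N$ is large, $\lambda=\lambda_n$, and $J=J_{\theta_0}$. Call two inputs *separated* if the sine of their angle exceeds $N^{-1/8}$. By (2), every input is separated from all but a fraction $N^{-4\kappa}$ of the $x_i$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $C_DN^{-D}$ for every $D$, uniformly in $n$, the data and the inputs. We write $X\prec Y$, or $X=O_\prec(Y)$, if $\|X\|\le Y\log^CN$ w.o.p. for a constant $C$.

The event $\mathcal G=\{\max_l\|W^l\|\le3\sqrt N\}$ holds w.o.p. [21], and we work on it. When conditioning on some layers, we impose only the part of $\mathcal G$ that concerns them.

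**Averaging.** Suppose that $X_i\prec\epsilon_i$ uniformly in $i$, with deterministic $\epsilon_i\ge N^{-2}$, and that $|X_i|\le N^C$ on $\mathcal G$. Then $\|X\|_n\prec\|\epsilon\|_n$, however large $n$ is, with the same logarithmic factor up to a constant. Indeed, by Markov's inequality the fraction of indices violating their bound is w.o.p. below any fixed power of $1/N$. The same holds for averages over pairs and for integrals. All sample averages below are bounded by this rule and Cauchy–Schwarz.

**Notation.** At an input $x$ and for $k<l\le L+1$, define
$$A^{k+1,k}=\omega W^{k+1},\qquad A^{l+1,k}=\omega W^{l+1}D^lA^{lk},\qquad P^{lk}=A^{lk}D^k,\qquad P^{ll}=I.$$
Set $\beta^k=(A^{L+1,k})^\top$, and note that $b^k=(P^{L+1,k})^\top$. The Jacobian of $u^l$ in the parameters is
$$U^lV=\sum_{k\le l}P^{lk}V^kg^{k-1}=V^lg^{l-1}+\omega W^lD^{l-1}U^{l-1}V,$$
where the last term is absent for $l=1$. Thus $U^{L+1}V=\langle J(x),V\rangle$. Put $\gamma^l(x,x')=U^l(x)J(x')$. On $\mathcal G$, all these objects and the $g^l$ have norm at most $C$.

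Let $S^l_h(x)=\{j:|u^l_j(x)|\le h\}$. Let $\|\cdot\|_{\rm sp}$ be the largest norm of a subvector with at most $N^{3/4}$ entries, or of a submatrix with at most $N^{3/4}$ rows and columns.

**Lemma C.1.** For $l,m\le L$, $k<l$ and $h\ge N^{-1/2}$:

- (a) W.o.p., $\|\beta^l(x)\|_\infty$, $\|\gamma^l(x,x')\|_\infty$ and $|\langle g^l(x''),D^l(x)\gamma^l(x,x')\rangle|$ are at most $CN^{-1/2}\log N$.
- (b) $\|A^{lk}\|_{\rm sp}\prec N^{-1/8}$, and $\|U^l(x)U^m(x')^\top-1_{\{l=m\}}\chi I\|_{\rm sp}\prec N^{-1/8}$ for a scalar $|\chi|\le C$.
- (c) $|S^l_h(x)|\prec Nh$. If $x,x'$ are separated, then $|S^l_h(x)\cap S^l_h(x')|\prec N^{9/8}h^2$.

*Proof.* (a) Both $\beta^l$ and $\gamma^l$ have the form $Ba$, where $B$ depends only on the hidden layers and $\|B\|\le CN^{-1/2}$. Apply the Gaussian tail bound.

(b) The matrices $A^{lk}$, and $U^l(x)U^m(x')^\top$ for $l>m$, have the form $\omega W^lB$, where $B$ depends only on lower layers and $\|B\|\le C$. The case $l<m$ follows by transposition. For $l=m$ the matrix is
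$$\langle g^{l-1}(x),g^{l-1}(x')\rangle I+\omega^2W^lB(W^l)^\top$$
with such a $B$, and $B=0$ if $l=1$. Its conditional mean is $\chi I$ with $|\chi|\le C$.

Evaluate any of these matrices on two fixed unit vectors. The result deviates from its conditional mean by more than $t\le1$ with probability at most $2e^{-cNt^2}$. In the first case this is a Gaussian tail. In the second it is the Hanson–Wright inequality [21],
$$\mathbb P(|Z^\top HZ-\operatorname{tr}H|>t)\le2\exp\big(-c\min\{t^2/\|H\|_F^2,\ t/\|H\|\}\big),$$
for the standard Gaussian vector $Z$ of entries of $W^l$, with $\|H\|_F^2,\|H\|\le C/N$. Take $t=N^{-1/8}\log N$. A union bound over supports and $1/4$-nets has at most $\exp(CN^{3/4}\log N)$ terms, which proves (b).

(c) Given the lower layers, the pairs $(u^l_j(x),u^l_j(x'))$ are i.i.d. Gaussian. By Proposition B.1, w.o.p. their marginal densities are at most $C$. For separated inputs $\sin\vartheta_{l-1}\ge cN^{-1/8}$, so w.o.p. their joint density is at most $CN^{1/8}$. Chernoff's bound gives the counts. ∎

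Let $s=(1-\xi)f_{\theta_0}$ and $\hat c_i=-\ell_i'(s(x_i)+\langle J(x_i),\hat\Delta\rangle)/(2\lambda)$, so that $\hat\Delta=n^{-1}\sum_i\hat c_iJ(x_i)$. Gaussian tails give $\|s\|_n\le C\log N$ w.o.p. Strong convexity then gives
$$\|\hat\Delta\|+\|\hat c\|_n\le C\log N\quad\text{w.o.p.}\tag{9}$$

### C.2 Perturbations Close to the Span of the Initial Gradients

For $\epsilon\le1$, let $\mathcal B(\epsilon)$ be the set of pairs $(c,e)$ with $\|c\|_n\le\log^2N$ and $\|e\|\le\epsilon$. Such a pair represents the parameter change
$$\Delta=\frac1n\sum_ic_iJ(x_i)+e.$$
*Every bound below holds simultaneously for all pairs in the stated set.* It therefore applies to pairs that depend on $\theta_0$.

Bars denote quantities at $\theta_0+\Delta$. These obey the same norm bounds, and induction over layers gives $\|\bar u^l-u^l\|\le C\|\Delta\|$ and $\|\bar g^l-g^l\|\le C\omega\|\Delta\|$. At the input $x$, let $E^l=\bar D^l-D^l$, let $F^l=\{j:E^l_{jj}\ne0\}$ be the set of switched gates, and put
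$$\delta^l=\frac1n\sum_ic_i\gamma^l(x,x_i),\qquad\zeta^l=\bar u^l-u^l-\delta^l,\qquad h_0=N^{-1/2}\log^4N.$$
By Lemma C.1(a), $\|\delta^l\|_\infty\le h_0/2$ w.o.p. for $l\le L$.

We have $\bar g^k-g^k=\omega\big(D^k(\bar u^k-u^k)+E^k\bar u^k\big)$. Subtracting the layer recursions and unrolling them gives the exact identities
$$\zeta^l=U^le+\sum_{k<l}A^{lk}E^k\bar u^k+\sum_{k=2}^lP^{lk}\Delta^k(\bar g^{k-1}-g^{k-1}),\tag{10}$$
$$(\bar U^l-U^l)V=\sum_{k<l}A^{lk}E^k\bar U^kV+\sum_{k=2}^lP^{lk}\big[V^k(\bar g^{k-1}-g^{k-1})+\omega\Delta^k\bar D^{k-1}\bar U^{k-1}V\big].\tag{11}$$
The last sums are $O_\prec(N^{-1/2})$ and $O_\prec(N^{-1/2}\|V\|)$, respectively.

**Lemma C.2.** Let $N^{-7/24}\le\epsilon\le1$, $l\le L$ and $h\ge h_0$. On $\mathcal B(\epsilon)$, with logarithmic factors independent of $\epsilon$,
$$\|\zeta^l\|_{\rm sp}\prec\epsilon,\qquad|F^l\setminus S^l_h(x)|\prec\epsilon^2/h^2,\qquad|F^l|\prec N^{1/2}+(N\epsilon)^{2/3},$$
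$$\|\bar J(x)-J(x)\|\prec N^{-1/4}+N^{-1/6}\epsilon^{1/3}.$$
If moreover $\epsilon\prec N^{-1/4}$ and $x,x'$ are separated, then
$$\langle\bar J(x)-J(x),\ \bar J(x')-J(x')\rangle\prec N^{-5/8}.\tag{12}$$

*Proof.* For $j\in F^l$, both $|u^l_j|$ and $|\bar u^l_j|$ are at most $|\bar u^l_j-u^l_j|$. Hence $|F^l|\le|S^l_h|+\|\bar u^l-u^l\|^2/h^2$. Taking $h=N^{-1/3}$ gives $|F^l|\prec N^{2/3}$, so the sparse norms apply to $F^l$. Therefore
$$\|E^k\bar u^k\|\le|F^k|^{1/2}\|\delta^k\|_\infty+\|\zeta^k\|_{\rm sp}.\tag{13}$$
By (10) and Lemma C.1(b),
$$\|\zeta^l\|_{\rm sp}\prec\epsilon+N^{-1/8}\sum_{k<l}\big(N^{-1/6}+\|\zeta^k\|_{\rm sp}\big).$$
Since $\frac18+\frac16=\frac7{24}$, induction gives the first bound. Every $j\in F^l\setminus S^l_h$ has $|\zeta^l_j|>h/2$, which gives the second. Choosing $h=\max\{h_0,N^{-1/3}\epsilon^{2/3}\}$ gives the third.

Let $v^l=E^l\beta^l$, so that $\|v^l\|\prec(|F^l|/N)^{1/2}$. Identity (11) at the output layer reads
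$$\bar J-J=\sum_{l\le L}(\bar U^l)^\top v^l+O_\prec(N^{-1/2}),$$
which gives the fourth bound.

Now let $\epsilon\prec N^{-1/4}$, so that $\|v^l\|\prec N^{-1/4}$. Both $v^l$ and $E^k\bar U^kV$ are sparse. Hence (11) and Lemma C.1(b) give $(\bar U^l-U^l)^\top v^l\prec N^{-3/8}$, and
$$\bar J-J=\sum_{l\le L}(U^l)^\top v^l+O_\prec(N^{-3/8}).$$
By Lemma C.1(a,b), the inner product in (12) is
$$\prec N^{-5/8}+N^{-1}\sum_l|F^l(x)\cap F^l(x')|.$$
With $h=N^{-3/8}$, Lemma C.1(c) and the second bound show that each intersection has size $\prec N^{9/8}h^2+\epsilon^2/h^2\prec N^{3/8}$. ∎

**Lemma C.3 (Cancellation of switched gates).** Fix a constant $A\ge0$, and let $\epsilon=N^{-1/4-\kappa}\log^AN$ and $\varsigma\in[0,1]$. On the set of $(c,e)\in\mathcal B(\epsilon)$ with $\|c-\varsigma\hat c\|_n\le N^{-1/8}$,
$$\langle\bar J(x)-J(x),\,J(x')\rangle\prec\begin{cases}N^{-1/2}&\text{for all }x,x',\\N^{-(1+\kappa)/2}&\text{for separated }x,x'.\end{cases}$$
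The constants do not depend on $\varsigma$.

*Proof.* **Step 1: reduction to the switched gates.** Lemma C.2 gives $|F^l|\prec N^{1/2}$. By (13) and (10), $E^l\bar u^l$ and $\zeta^l$ have Euclidean norm $\prec N^{-1/4}$. Hence
$$\bar g^l-g^l=\omega D^l\delta^l+O_\prec(N^{-3/4}).$$
Take $V=J(x')$ in (11), and write $\gamma^l=U^lV$ and $\bar\gamma^l=\bar U^lV$. We have $\|E^k\bar\gamma^k\|\le|F^k|^{1/2}\|\gamma^k\|_\infty+\|\bar\gamma^k-\gamma^k\|$. Induction and Lemma C.1 then give, for $l\le L$,
$$\|E^l\bar\gamma^l\|+\|\bar\gamma^l-\gamma^l\|\prec N^{-1/4},\qquad\|\bar\gamma^l-\gamma^l\|_{\rm sp}\prec N^{-3/8}.$$

Both terms in the bracket of (11) are $\prec N^{-3/4}$. The first is $b^k(x')\langle g^{k-1}(x'),\bar g^{k-1}-g^{k-1}\rangle$, and Lemma C.1(a) gives $\langle g^{k-1}(x'),D^{k-1}\delta^{k-1}\rangle\prec N^{-1/2}$. For the second, $\bar D^{k-1}\bar\gamma^{k-1}=D^{k-1}\gamma^{k-1}+O_\prec(N^{-1/4})$, and Lemma C.1(a) gives
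$$\Delta^kD^{k-1}\gamma^{k-1}=\frac1n\sum_ic_i\,b^k(x_i)\langle g^{k-1}(x_i),D^{k-1}\gamma^{k-1}\rangle+e^kD^{k-1}\gamma^{k-1}\prec N^{-1/4}.$$
So (11) at the output layer becomes
$$\langle\bar J(x)-J(x),J(x')\rangle=\sum_{l\le L}\sum_j\beta^l_j\gamma^l_j\big(1\{\bar u^l_j>0\}-1\{u^l_j>0\}\big)+O_\prec(N^{-5/8}).\tag{14}$$
There are $\prec N^{1/2}$ nonzero terms, each $\prec N^{-1}$. This proves the first claim. From now on assume that $x,x'$ are separated, fix $l$, and omit this index from $u,\beta,\gamma,\delta$.

**Step 2: a network that forgets the small preactivations.** Let $S=S^l_{h_0}(x)$, so that $|S|\prec N^{1/2}$. Obtain $\theta^\circ$ from $\theta_0$ by projecting the rows $j\in S$ of $W^l$ onto $g^{l-1}(x)^\perp$. A superscript $\circ$ denotes a quantity computed with $\theta^\circ$ in place of $\theta_0$. The construction has three properties.

- Given $(\theta^\circ,S)$, the variables $u_j(x)$, $j\in S$, are independent, with law $\mathcal N(0,\|g^{l-1}(x)\|^2)$ conditioned on $[-h_0,h_0]$.
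- The set $S$ and the hidden layers of $\theta^\circ$ are functions of the hidden layers of $\theta_0$, and $\|W^{l\circ}\|\le2\|W^l\|$. So Lemma C.1(a) also holds at $\theta^\circ$.
- We have $\|\theta^\circ-\theta_0\|\prec h_0|S|^{1/2}\prec N^{-1/4}$. So Lemma C.2 applies to $\theta^\circ$ with $c=0$ and $\epsilon=1$.

We claim that
$$\|(\beta^\circ-\beta)_S\|\prec N^{-3/8},\qquad\|(\gamma^\circ-\gamma)_S(x,x'')\|\prec N^{-3/8}\quad\text{if }x,x''\text{ are separated}.\tag{15}$$
For arbitrary $x''$, the second norm is $\prec N^{-1/4}$ by Lemma C.1(a).

If $l=L$, then $\beta^\circ=\beta=\omega a$. Otherwise $\beta_j=\omega a^\top D^LA^{Ll}_{\cdot j}$, where the subscript selects column $j$. Only $\prec N^{2/3}$ gates change in each layer, so for $l<m\le L$,
$$\|D^{m\circ}A^{ml\circ}_{\cdot j}-D^mA^{ml}_{\cdot j}\|\le\|A^{ml\circ}_{\cdot j}-A^{ml}_{\cdot j}\|+\|A^{ml}\|_{\rm sp}.$$
The weights above layer $l$ are unchanged, so induction makes this $\prec N^{-1/8}$. The vector on the left is independent of $a$. Hence $\beta^\circ_j-\beta_j\prec N^{-5/8}$, which gives the first part of (15).

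For the second part, let $V_j$ be column $j$ of $U^l(x)^\top$. Then
$$\gamma_j(x,x'')=\omega a^\top D^L(x'')U^L(x'')V_j.$$
The only factor of $U^l(x)$ that changes is $\omega W^l$, so $\|V_j^\circ-V_j\|\prec N^{-3/4}$. Let $E^m$ now denote the gate differences between $\theta^\circ$ and $\theta_0$ at $x''$.

If $E^l_{jj}=0$, Lemma C.1(b) gives $E^mU^m(x'')V_j\prec N^{-1/8}$ for every $m\le L$. Induction in (11) then gives $(U^{m\circ}-U^m)(x'')V_j\prec N^{-1/8}$. Independence from $a$ yields $\gamma^\circ_j-\gamma_j\prec N^{-5/8}$ for these $j$.

If instead $j\in S$ and $E^l_{jj}\ne0$, then $j\in S^l_{Ch_0}(x)\cap S^l_{Ch_0}(x'')$, because $u_j(x'')$ changes by at most $Ch_0$. By Lemma C.1(c) there are $\prec N^{1/8}$ such indices. They contribute $\prec N^{1/16-1/2}$ to the norm. This proves (15).

Next, $\|s^\circ-s\|_n\prec N^{-1/4}$, and Lemma C.2 bounds the root mean square of $\|J^\circ(x_i)-J(x_i)\|$ by $O_\prec(N^{-1/6})$. With (9), strong convexity gives
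$$\|\hat\Delta^\circ-\hat\Delta\|\le\frac{\|\nabla G^\circ(\hat\Delta)-\nabla G(\hat\Delta)\|}{2\lambda}\prec N^{-1/6},$$
and hence $\|\hat c^\circ-\hat c\|_n\prec N^{-1/6}$. Define
$$\delta^\circ=\frac\varsigma n\sum_i\hat c_i^\circ\,\gamma^\circ(x,x_i).$$
This vector depends only on $\theta^\circ$, and $\|\delta^\circ\|_\infty\le h_0$ w.o.p. By (15), (2) and the condition on $c$, we have $\|(\delta-\delta^\circ)_S\|\prec N^{-3/8}+N^{-1/4-2\kappa}$. Since $\|\zeta^l\|_{\rm sp}\prec\epsilon$, it follows that
$$\|(\bar u-u-\delta^\circ)_S\|\prec N^{-1/4-\kappa}.\tag{16}$$

**Step 3: removing the dependence on $(c,e)$.** We compare layer $l$ of the sum in (14) with
$$Q=\sum_{j\in S}\beta_j^\circ\,\gamma_j^\circ(x,x')\big(1\{u_j+\delta_j^\circ>0\}-1\{u_j>0\}\big).$$
Only $\prec\epsilon^2/h_0^2\prec N^{1/2-2\kappa}$ switched gates lie outside $S$. Put $h_1=N^{-(1+\kappa)/2}$. For $j\in S$, the indicators $1\{\bar u_j>0\}$ and $1\{u_j+\delta_j^\circ>0\}$ can differ in only two cases.

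- If $|\bar u_j-u_j-\delta^\circ_j|\ge h_1$. By (16), this holds for $\prec N^{1/2-\kappa}$ indices.
- If $|u_j+\delta^\circ_j|\le h_1$. Given $(\theta^\circ,S)$, these events are independent with probability at most $Ch_1/h_0$. So this holds for $\prec N^{(1-\kappa)/2}$ indices.

Each such index contributes $\prec N^{-1}$. Replacing $\beta,\gamma$ by $\beta^\circ,\gamma^\circ$ on $S$ costs $\prec N^{-3/8}N^{-1/4}$ by (15). Thus layer $l$ contributes $Q+O_\prec(N^{-(1+\kappa)/2})$, and $Q$ does not depend on $(c,e)$.

**Step 4: cancellation.** Given $(\theta^\circ,S)$, Hoeffding's inequality shows that $Q$ is within $O_\prec(N^{-1}|S|^{1/2})=O_\prec(N^{-3/4})$ of its conditional mean. The conditional density of $u_j$ is $(1+O(h_0^2))/(2h_0)$ on $[-h_0,h_0]$, and $|\delta_j^\circ|\le h_0$. So the conditional mean is
$$\frac{\varsigma}{2h_0}\cdot\frac1n\sum_i\hat c_i^\circ H_i+O_\prec(N^{-3/2}),\qquad H_i=\sum_{j\in S}\beta^\circ_j\,\gamma^\circ_j(x,x')\,\gamma^\circ_j(x,x_i).$$

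Now condition instead on the hidden layers of $\theta_0$. Then $H_i=\sum_{j\in S}(B_1a)_j(B_2a)_j(B_3a)_j$ for fixed matrices of norm at most $CN^{-1/2}$. It is odd in $a$, so it has mean zero. The Gaussian Poincaré inequality gives
$$\mathbb E_aH_i^2\le\mathbb E_a\|\nabla_aH_i\|^2\le C|S|N^{-3}.$$
A Gaussian polynomial $H$ of degree three satisfies $\|H\|_{L^p}\le(p-1)^{3/2}\|H\|_{L^2}$ for $p\ge2$ [15, Theorem 5.10]. Taking $p=\log^2N$ gives $H_i\prec N^{-5/4}$. Therefore $Q\prec N^{-3/4}$. ∎

### C.3 Proof of Proposition 3.1

Let $\Delta_t=\theta_t-\theta_0$, and define
$$r_{t,i}=\ell_i'\big(f_{\theta_t}(x_i)-\xi f_{\theta_0}(x_i)\big),\qquad\Xi_t=\frac1n\sum_ir_{t,i}\big(J_{\theta_t}(x_i)-J(x_i)\big).$$
Starting from $c_0=0$ and $e_0=0$, set
$$c_{t+1}=(1-2\eta\lambda)c_t-\eta r_t,\qquad e_{t+1}=(1-2\eta\lambda)e_t-\eta\,\Xi_t.\tag{17}$$
By (1), $\Delta_t=\Delta_t^\parallel+e_t$, where $\Delta_t^\parallel=n^{-1}\sum_ic_{t,i}J(x_i)$. Define the remainder $\mathcal R_t(x)=f_{\theta_t}(x)-f_{\theta_0}(x)-\langle J(x),\Delta_t^\parallel\rangle$. Then
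$$\mathcal R_t(x)=\langle J(x),e_t\rangle+\int_0^1\langle J_{\theta_0+\varsigma\Delta_t}(x)-J(x),\,\Delta_t\rangle\,d\varsigma.\tag{18}$$
To justify the integral, note that every preactivation is piecewise polynomial in $\varsigma$. Outside finitely many points it is nonzero or locally identically zero, so backpropagation gives the true derivative along the segment.

By Proposition B.1, $n^{-1}\sum_iK_N(x_i,x_i)\le L+2$ w.o.p. The Hessian of $G$ then lies between $2\lambda I$ and $I/\eta$, so a gradient step on $G$ contracts by the factor $1-2\eta\lambda$. The update of $\Delta_t^\parallel$ is such a step, with the argument of $\ell_i'$ shifted by $\mathcal R_t(x_i)$. Hence
$$\|\Delta^\parallel_{t+1}-\hat\Delta\|\le(1-2\eta\lambda)\|\Delta_t^\parallel-\hat\Delta\|+C\eta\|\mathcal R_t\|_n,\tag{19}$$
$$\|r_t+2\lambda\hat c\|_n\le C\|\Delta_t^\parallel-\hat\Delta\|+C\|\mathcal R_t\|_n.\tag{20}$$
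Let $t_1=\lceil\log N/(2\eta\lambda)\rceil$, so that $(1-2\eta\lambda)^{t_1}\le1/N$ and $4t_1\le T$. The bounds below hold simultaneously over the stated times, because the lemmas are uniform in $(c,e)$.

**Step 1: the iterates stay in $\mathcal B(\epsilon_1)$, where $\epsilon_1=N^{-1/4}\log^AN$.** Let $\Omega(x)=\sup_{\mathcal B(\epsilon_1)}\|\bar J(x)-J(x)\|$. By Lemma C.2, w.o.p. $\|\Omega\|_n\le N^{-1/4}\log^{C_1+A/3}N$, with $C_1$ independent of $A$. Fix $A>\frac32(C_1+1)$.

Suppose that the iterates lie in $\mathcal B(\epsilon_1)$ up to time $t$. At those times (18) bounds the $\|\cdot\|_n$ norm of the remainder by $1$. Then (9), (19) and (20) give $\|r_t\|_n\le C\log N\le2\lambda\log^2N$. Also $\|\Xi_t\|\le\|r_t\|_n\|\Omega\|_n\le2\lambda\epsilon_1$. By (17), the next iterate lies in $\mathcal B(\epsilon_1)$. This completes the induction, and (18) now gives $\|\mathcal R_t\|_n\prec N^{-1/4}$ for all $t$.

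**Step 2: a smaller bound on $e_t$.** Expand $\|\Xi_t\|^2$ as a double sum. Use (12) for separated pairs and the bound $O_\prec(N^{-1/2})$ for the others. Cauchy–Schwarz and (2) give
$$\|\Xi_t\|^2\prec N^{-5/8}+N^{-1/2-2\kappa}.$$
By (17), $\|e_t\|\prec N^{-1/4-\kappa}$ for all $t$.

**Step 3: convergence of the coefficients.** By (19) and (20), $\|r_t+2\lambda\hat c\|_n\prec N^{-1/4}$ for $t\ge t_1$. Since
$$c_{t+1}-\hat c=(1-2\eta\lambda)(c_t-\hat c)-\eta(r_t+2\lambda\hat c),$$
we get $\|c_t-\hat c\|_n\prec N^{-1/4}$ for $t\ge2t_1$. At these times Lemma C.3 applies to $(\varsigma c_t,\varsigma e_t)$ for every $\varsigma\in[0,1]$.

**Step 4: conclusion.** Let $\epsilon_2=N^{-(1+\kappa)/2}$ and $t\ge2t_1$. Averaging Lemma C.3 over the pairs $(x_i,x)$ gives
$$\langle J(x),\Xi_t\rangle\prec\epsilon_2+N^{-1/2-2\kappa}\prec\epsilon_2.$$
By (17), $\langle J(x),e_t\rangle\prec\epsilon_2$ for $t\ge3t_1$.

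In the integral in (18), split $\Delta_t=\Delta_t^\parallel+e_t$. The first part is $\prec\epsilon_2$, by Lemma C.3 averaged over $\varsigma$ and the pairs $(x,x_i)$. The second is at most $\Omega(x)\|e_t\|\prec N^{-1/2-\kappa}$. So $\sup_{t\ge3t_1}|\mathcal R_t(x)|\prec\epsilon_2$ for each $x$, and the same holds for $\|\mathcal R_t\|_n$ by averaging.

Finally, (19) gives $\|\Delta_t^\parallel-\hat\Delta\|\prec\epsilon_2$ for $t\ge4t_1$. The error in Proposition 3.1 equals $\mathcal R_T(x_0)+\langle J(x_0),\Delta_T^\parallel-\hat\Delta\rangle$, which is $\prec\epsilon_2$. ∎

## D Proofs of the Main Results

**Proof of Theorem 3.2.** For the sample and for a resample, $n^{-1}\sum_i\mathcal L'(0,y_i)^2=O_P(1)$. We can therefore apply Proposition 3.1 conditionally on the data. We claim that its error is $o_P(n^{-1/2}+N^{-1/2})$.

Under Assumption 2.2(b), or along a subsequence with $N\ge n^2$, take $\kappa=0$. Then $N^{-1/2}\log^CN=o(n^{-1/2})$.

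It remains to treat Assumption 2.2(a) with $N<n^2$. The sets in (2) are defined by quadratic inequalities, so they belong to a fixed Vapnik–Chervonenkis class. Over such a class, the expected supremum of the difference between empirical and true probabilities is at most $Cn^{-1/2}$, for every distribution [21]. Apply this once for the sample, and again conditionally for a resample. Uniformly in $v$, the left side of (2) is at most $CN^{-\varepsilon_0/8}+O_P(N^{-1/4})$. So (2) holds with probability tending to one for $\kappa=\min\{1/24,\varepsilon_0/40\}$, and the error is $o_P(N^{-1/2})$.

Let $\tilde h=\langle J(\cdot),\hat\Delta\rangle$, where $\hat\Delta$ is the minimizer for $\xi=1$. We have shown that the centered predictor at $x_0$ equals $\tilde h(x_0)+o_P(n^{-1/2}+N^{-1/2})$. For the squared loss, $\hat\Delta$ is linear in the shifted labels $y_i-(1-\xi)f_{\theta_0}(x_i)$. The difference of the two PNC minimizers is thus the minimizer for $\xi=1$, and the same conclusion holds for the PNC predictor.

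The first-order condition for $G$ is the equation for $\tilde h$ in Proposition A.1. Propositions A.1 and B.1 now give (3) and the limit law of $\Psi_N$. Independence holds because $\Psi_N$ depends only on $\theta_0$.

Finally, the equation $2\lambda h+\mathbb E[\mathcal L'(h(X),Y)K(\cdot,X)]=0$ is continuously differentiable in $(\lambda,h)$. Its derivative in $h$ at $(\lambda_0,h^*)$ is the invertible operator $2\lambda_0(I+\mathcal C)$. The implicit function theorem gives $\lambda_0\,\partial_\lambda h^*_\lambda|_{\lambda_0}=-(I+\mathcal C)^{-1}h^*$. Its value at $x_0$ is $-\langle\varphi,h^*\rangle_{\mathcal H}=-\iint K\,d\nu\,d\mu$. So (4) follows from Proposition B.1. ∎

**Proof of Theorem 3.4.** By Assumption 3.3, the remainder in (3) for one batch is negligible relative to $(m\sigma^2/n+\tau^2/N)^{1/2}$. Pass to any subsequence along which the ratio of the two variances converges in $[0,\infty]$. The central limit theorem and Theorem 3.2 give
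$$\frac{\hat h^j(x_0)-h^*(x_0)}{\sqrt{m\sigma^2/n+\tau^2/N}}\Rightarrow\mathcal N(0,1).$$
The limit does not depend on the subsequence, so the whole sequence converges. The $m$ variables are independent. By continuous mapping, $\sqrt m\,(\psi_B-h^*(x_0))/S_B\Rightarrow t_{m-1}$, and the normalized length has the stated limit. ∎

**Proof of Theorem 3.5.** Let $s_n^2=\sigma^2/n+\tau^2/N$. Pass to a subsequence along which $\sigma/(\sqrt n\,s_n)\to p\in[0,1]$, and put $p'=\sqrt{1-p^2}$.

For a variable with finite variance $\sigma^2$, the conditional law of $\sqrt n$ times the difference between the resample mean and the sample mean converges almost surely to $\mathcal N(0,\sigma^2)$ [3, Theorem 2.1]. Apply this to $\mathrm{IF}(Z)$. Together with (3), it gives the joint limits
$$\frac{\hat h(x_0)-h^*(x_0)}{s_n}\Rightarrow pZ_0+p'Z_0',\qquad\frac{\hat h^{*j}(x_0)-h^*(x_0)}{s_n}\Rightarrow pZ_0+(pZ_j+p'Z_j'),\tag{21}$$
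where all $Z_j,Z_j'$ are independent standard Gaussians. The common term $pZ_0$ cancels in $S_M$. The variables $pZ_j+p'Z_j'$, $0\le j\le R$, are i.i.d. standard Gaussian. Hence $(\hat h(x_0)-h^*(x_0))/S_M\Rightarrow t_{R-1}$ for every value of $p$. ∎

**Proof of Proposition 3.6.** Here $p=(1+\rho)^{-1/2}$. With a shared initialization, $\Psi_N$ appears in the center of each interval and cancels in $S_B$ and $S_C$. After division by $s_n$, the error of the center converges to a standard Gaussian. The estimated standard error converges jointly to an independent copy of $p\sqrt{\chi^2_k/k}$. This proves part 1.

For part 2, the case $\rho=0$ follows from (21) with $p=1$. For $R=1$, the limiting coverage is $\mathbb P(|U|\le q_1|V|)$, where $U=pZ_0+p'Z_0'$ and $V=pZ_1+p'(Z_1'-Z_0')$. This is the probability that $q_1V-U$ and $q_1V+U$ have the same sign, which is strictly increasing in their correlation. With $v=\operatorname{Var}V=1+p'^2$, the correlation is
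$$\frac{q_1^2v-1}{\sqrt{(q_1^2v+1)^2-4q_1^2p'^4}}.$$
If $\alpha\le1/2$, then $q_1\ge1$. For $p'>0$, the correlation then exceeds $(q_1^2-1)/(q_1^2+1)$. This is its value at $p'=0$, where the coverage is $1-\alpha$. ∎
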